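# Large Chromatic Number Without Sparse Certificates: A Limit on Incremental Constrained Clustering with Six or More Clusters

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Incremental constrained clustering is kept tractable by restricting the user to sparse sets of constraints, such as those whose graph is $q$-inductive. We ask whether sparse sets can always reveal that the user's requirements need far more than the available $k$ clusters. For $k\ge 6$ they cannot. For all $L\ge2$ and all $d$, we construct a graph with chromatic number $L$ in which every subgraph with at most $dn$ edges is 6-colorable, where $n$ is the number of nodes of the whole graph. In particular, all of its $d$-inductive ($d$-degenerate) subgraphs are 6-colorable. We also prove a nearly matching upper bound in terms of the maximum degree $\Delta$. For fixed $k\ge18$ and fixed, sufficiently large $d$, the largest chromatic number of a graph whose subgraphs with at most $dn$ edges are all $k$-colorable is $\exp((\log\log\Delta)^{1-o(1)})$. As a consequence of the construction, a deterministic system that learns a clustering with $k\ge6$ clusters from user critiques needs superlinearly many critiques in the worst case, even if it may display any fixed number of extra clusters.

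**Categories and Subject Descriptors:** G.2.2 [**Discrete Mathematics**]: Graph theory; H.2.8 [**Information Systems**]: Data mining.

**General Terms:** Algorithms, Theory

**Keywords:** Clustering, Constraints, Chromatic number, Degeneracy

## 1. INTRODUCTION AND MOTIVATION

A user can steer a clustering algorithm by saying that two points belong together (must-link, ML) or apart (cannot-link, CL) [19]. In an interactive system these constraints arrive one at a time, as critiques of the clustering currently displayed [6]. The CL constraints form a graph, and $k$ clusters can satisfy them exactly when this graph is $k$-colorable.

Davidson, Ester and Ravi [7] showed that accommodating even one new constraint is NP-hard. Their remedy is to keep the constraint graph sparse: it must have small maximum degree or, more generally, be $q$-inductive for a small $q$. A system of this kind accepts only a sparse part of what the user knows. One would hope that little is lost. A $k$-clustering of $n$ points is described by $n\log_2k$ bits, and a $q$-inductive graph can require as many as $q+1$ clusters. This suggests the following question.

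*If a set of constraints on $n$ points requires vastly more than $k$ clusters, must some $O(n)$ of them already require more than $k$?*

Earlier work gives two kinds of obstruction. First, without a gap in the number of clusters the answer is no, because for every $k\ge3$ there are $(k+1)$-critical graphs with $\Omega(n^2)$ edges [18]. Second, even an arbitrarily large gap does not help if the subgraph must have few nodes or bounded *maximum* degree. Erdős [9] found graphs of large chromatic number in which any $\varepsilon n$ nodes induce a 3-colorable graph. Janzer, Steiner and Sudakov [11], building on Pyber, Rödl and Szemerédi [17], found graphs of large fractional chromatic number with no 4-regular subgraph. A version in which all subgraphs of a prescribed maximum degree are 2-inductive is the key lemma in Nguyen and Walczak's note on the Erdős–Hajnal high-girth problem [15, Theorem 2.1]. However, the graphs in this second group themselves have only $O(n)$ edges, so they do not answer the question.

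On the positive side, Assadi, Sundaresan and Yazdanyar [3] use repeated sparsification to distinguish $k$-colorable graphs from graphs that are not $k^t$-colorable. Their algorithm reads the edges in random order and uses $\tilde O(n^{1+1/t})$ space.

**Contributions of this paper.** We answer the question negatively for every $k\ge6$. Section 2 defines the problems. Section 3 constructs graphs of arbitrarily large chromatic number, and arbitrarily small independence ratio, in which any $dn$ edges can be satisfied by six clusters. Here $d$ may be arbitrarily large compared with the chromatic number. Thus large chromatic number does not force a 7-chromatic subgraph of bounded degeneracy or bounded average degree.

Section 4 shows how far this phenomenon can go. For $t\ge2$ and large $n$, a chromatic number of $t^{O(\log k)}$ already forces a non-$k$-colorable subgraph with at most $n^{1+1/t}$ edges. This gap is polynomial in $t$, whereas the gap in [3] is exponential. Section 5 combines the results into nearly matching bounds in terms of the maximum degree, for $k\ge18$. It also proves a superlinear worst case lower bound on the number of critiques that a deterministic system needs when $k\ge6$ and the number of displayed clusters is bounded. The cases $k=3,4,5$ remain open.

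## 2. PROBLEM DEFINITIONS

**Assumptions.** A $k$-clustering is a partition into at most $k$ clusters. As in [7], the *constraint graph* has a node for each group of must-linked points and an edge for each CL constraint. We write $n$ for its number of nodes and $\chi$ for its chromatic number. Our lower bounds use only CL constraints, so there the nodes are single points. None of our results depends on a complexity assumption.

A graph is *$q$-inductive*, or $q$-degenerate, if every nonempty subgraph has a node of degree at most $q$. Such a graph is $(q+1)$-colorable and has at most $qn$ edges.

DEFINITION 2.1. *A **$k$-certificate** in a graph $G$ is a set of edges that forms a non-$k$-colorable subgraph. An $n$-node graph is **$(k,d)$-consistent** if it has no $k$-certificate with at most $dn$ edges.*

The budget $dn$ refers to the whole graph, so a certificate may spend all of it on a small dense part.

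PROBLEM 2.1. ***Sparse Certification.*** *Let $F_k(d,\Delta)$ be the largest chromatic number of a $(k,d)$-consistent graph with maximum degree at most $\Delta$. Given $k$, is there a $d$ for which $F_k(d,\Delta)$ stays bounded as $\Delta\to\infty$? If not, how fast does it grow?*

For $k=2$ the answer is yes, with $d=1$, since an odd cycle has at most $n$ edges. Our second problem models the feedback loop of [6, 7] as learning with equivalence queries [2].

PROBLEM 2.2. ***Clustering by Critiques.*** *A user has in mind a $k$-clustering $\Pi^*$ of $n$ points. In each round the system displays a $c$-clustering, where $c\ge k$. Unless the display equals $\Pi^*$, the user returns an ML or CL constraint that $\Pi^*$ satisfies and the display violates. Determine $Q(n,k,c)$, the smallest worst case number of critiques achievable by a deterministic system with unlimited computing time.*

Two nearby problems have linear solutions. A system that chooses which pairs to ask about needs at most $nk$ answers. A system that may display any number of clusters needs at most $n-1$ critiques, since it can always display the groups formed by the ML constraints received so far.

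## 3. WORST CASE RESULTS

We prove two results in this section.

(a) For every $d$, there are $(6,d)$-consistent graphs of arbitrarily large chromatic number (Theorem 3.2).

(b) With 18 or more colors in place of 6, the same chromatic number can be reached with a much smaller maximum degree (Theorem 3.3).

Both come from one construction. Nodes carry ternary strings, and adjacent nodes agree in only a small fraction of the coordinates. Hence a typical coordinate is an almost proper 3-coloring. Graphs of this kind are familiar from [1, 8]. We superimpose random graphs of this kind whose agreement rates, which we call scales, are widely separated. In a sparse subgraph, a suitable coordinate leaves so few violated edges at each scale that their ends are negligible for all lower scales. The violations at all scales can then be repaired with one small palette.

### 3.1 Preliminary Definitions and Results

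Let $X=\{0,1,2\}^N$. The *density* of $A\subseteq X$ is $|A|/3^N$, and norms on $X$ refer to the uniform distribution. For $0<\eta\le1/4$ and strings $x,y$ that agree in exactly $m$ coordinates, put
$$T_\eta(x,y)=\eta^m\Big(\frac{1-\eta}{2}\Big)^{N-m},\qquad \mu_\eta(x,y)=3^{-N}T_\eta(x,y).$$
Thus $T_\eta$ is a symmetric stochastic matrix with entries at most $2^{-N}$, and $\mu_\eta$ is a probability distribution on $X\times X$.

Let $S_\rho$ be the averaging operator that independently keeps each coordinate with probability $\rho$ and otherwise resamples it uniformly. We use the following case of the General Hypercontractivity Theorem [16, Chapter 10].

THEOREM 3.1. *If $\gamma>2$ and $0\le\rho\le(\gamma-1)^{-1/2}3^{1/\gamma-1/2}$, then $\|S_\rho f\|_2\le\|f\|_{\gamma/(\gamma-1)}$ for every $f:X\to\mathbb R$.* ■

Part (b) of the next lemma is a reverse hypercontractive inequality (see [14]). We need its exponent to be logarithmic in $1/\eta$, so we prove it directly, using Marton's method of coupling one coordinate at a time [13].

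LEMMA 3.1. *Let $A,B\subseteq X$ have densities $\alpha,\beta$, and let $0<\eta\le 1/4$. Then*

*(a) $\mu_\eta(A\times B)\le(\alpha\beta)^{3/5}$;*

*(b) $\mu_\eta(A\times B)\ge(\alpha\beta)^{256\ln(1/\eta)}$.*

**Proof:**

*Part (a):* The space of functions on $X$ is an orthogonal sum of subspaces $E_0,\dots,E_N$, where $S_\rho$ acts on $E_m$ as multiplication by $\rho^m$. On $E_m$ the operator $T_\eta$ acts as multiplication by $((3\eta-1)/2)^m$, whose absolute value is at most $2^{-m}$. With $\rho=2^{-1/2}$, the Cauchy–Schwarz inequality gives
$$\mu_\eta(A\times B)=\langle 1_A,T_\eta1_B\rangle\le\|S_\rho1_A\|_2\,\|S_\rho1_B\|_2.$$
Theorem 3.1 applies with $\gamma=5/2$, since $(3/2)^{-1/2}3^{-1/10}>0.73>\rho$. It bounds the right side by $\alpha^{3/5}\beta^{3/5}$.

*Part (b):* We may assume $\alpha,\beta>0$. Put $C=256\ln(1/\eta)$. Let $u$ be the uniform distribution on $\{0,1,2\}$, and let $\nu$ be $\mu_\eta$ for $N=1$. Write KL for the Kullback–Leibler divergence with natural logarithms. We claim that any two distributions $P,P'$ on $\{0,1,2\}$ have a coupling $\pi$ with
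$$\mathrm{KL}(\pi\|\nu)\le C\big(\mathrm{KL}(P\|u)+\mathrm{KL}(P'\|u)\big).\tag{1}$$
Let $f=P-u$ and $g=P'-u$, and let $h$ be the largest absolute value of an entry of $f$ or $g$. By Pinsker's inequality, the right side of (1) is at least $2Ch^2$.

Suppose $h>1/16$. All entries of $\nu$ are at least $\eta/3$, so every coupling satisfies
$$\mathrm{KL}(\pi\|\nu)\le\ln(3/\eta)\le2\ln(1/\eta)\le2Ch^2.$$

Suppose $h\le1/16$. Set $\pi(s,s)=\nu(s,s)$, and for $s\ne t$ set
$$\pi(s,t)=\nu(s,t)+\frac{2f_s+g_s}{3}+\frac{f_t+2g_t}{3}.$$
The entries of $f$ sum to zero, as do those of $g$, so the marginals of $\pi$ are $P$ and $P'$. Each of the six off-diagonal entries of $\nu$ is at least $1/8$ and changes by at most $2h\le1/8$. Hence $\pi$ is nonnegative, and
$$\mathrm{KL}(\pi\|\nu)\le\sum_{s,t}\frac{(\pi(s,t)-\nu(s,t))^2}{\nu(s,t)}\le192h^2\le 2Ch^2.$$
This proves (1).

Now generate strings $x,y$ one coordinate at a time. Let $P_i$ be the distribution of coordinate $i$ of a uniform element of $A$, conditioned on the prefix of $x$ generated so far. Define $P'_i$ in the same way from $B$ and $y$. Draw $(x_i,y_i)$ from a coupling of $P_i$ and $P_i'$ satisfying (1). Then $x$ is uniform on $A$ and $y$ is uniform on $B$. By the chain rule, their joint distribution $\Gamma$ satisfies
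$$\mathrm{KL}(\Gamma\|\mu_\eta)\le C\sum_{i=1}^N\mathbb E\big[\mathrm{KL}(P_i\|u)+\mathrm{KL}(P'_i\|u)\big]=C\ln\frac1{\alpha\beta}.$$
Since $\Gamma$ is supported on $A\times B$, Jensen's inequality gives $\mathrm{KL}(\Gamma\|\mu_\eta)\ge-\ln\mu_\eta(A\times B)$. The result follows. ■

### 3.2 A Layered Constraint Graph

Figure 1 defines a random graph. We write $[m]$ for $\{1,\dots,m\}$.

---

**Input:** Integers $L\ge2$ and $1\le J\le L$; a real number $d\ge4$; a *scale* $\sigma(a,b)\in[J]$ for each unordered pair of distinct elements $a,b\in[L]$.

1. Put $R=520\ln L$ and $\eta_1=1/d$. For $j\ge1$, put $D_j=\eta_j^{-R}$ and $\eta_{j+1}=D_j^{-85}$.
2. Put $\Lambda=(85R)^J$, and choose any integer $N\ge d^{\Lambda}$.
3. The node set is $[L]\times X$, so $n=L3^N$. *Layer* $a$ is the set $\{a\}\times X$. There are no edges inside a layer.
4. A pair of nodes $(a,x),(b,y)$ with $a\ne b$ has scale $j=\sigma(a,b)$. Make it an edge with probability $D_jT_{\eta_j}(x,y)$, independently of all other pairs.

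**Figure 1: Construction of a Random Layered Graph**

---

The numbers $D_j$ increase, and $\eta_{j+1}\le\eta_j/2$. Since $R>360$ and $D_j=L^{520\ln(1/\eta_j)}$, we have
$$D_j\ge\max\{L^{700},\ 8d,\ \eta_j^{-2}\}.\tag{2}$$
Also $\ln D_J=R(85R)^{J-1}\ln d$, so
$$D_J^4\le d^\Lambda\le N.\tag{3}$$
In particular, the numbers in Step 4 are at most $D_J2^{-N}\le1$ and are valid probabilities.

LEMMA 3.2. *Some outcome of the construction has a spanning subgraph $G$ with the following properties.*

*(a) If $A$ and $B$ lie in different layers and each contains at least a $1/L$ fraction of its layer, then at least $n$ edges join $A$ to $B$.*

*(b) The strings at the ends of an edge of scale $j$ agree in at most $2\eta_jN$ coordinates.*

*(c) For every $j$, each node lies in at most $D_j^3$ edges of scale $j$.*

*(d) For every $j$, each set $W$ of at most $D_j^{-80}n$ nodes spans at most $5|W|/4$ edges of scale at most $j$.*

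**Proof:** We show that (a) holds with room to spare, and that (b)–(d) can be enforced by deleting few edges.

*Part (a):* Let $j$ be the scale of the two layers. By Lemma 3.1(b), the expected number of edges between $A$ and $B$ is at least
$$3^ND_jL^{-512\ln(1/\eta_j)}=3^NL^{8\ln(1/\eta_j)}\ge3^NL^{11}\ge1000n.$$
By the Chernoff bound, there are fewer than $500n$ such edges with probability at most $e^{-125n}$. There are at most $4^n$ pairs $(A,B)$. So with probability greater than $1/2$, every such pair is joined by at least $500n$ edges.

*Part (b):* If $y$ is drawn from $T_{\eta_j}(x,\cdot)$, the number of agreements is binomial with mean $\eta_jN$. By Chebyshev's inequality it exceeds $2\eta_jN$ with probability at most $1/(\eta_jN)$. Mark every edge that violates (b). By (2) and (3), the expected number of these edges is at most $nLD_J/(\eta_JN)\le n$.

*Part (c):* The number $Z$ of edges of scale $j$ at a given node is a sum of independent indicators with mean at most $LD_j$. Hence $\mathbb E Z^2\le2L^2D_j^2$, and
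$$\mathbb E\big[Z\cdot 1_{\{Z>D_j^3\}}\big]\le \mathbb EZ^2/D_j^3\le 2L^2/D_j.$$
Mark these $Z$ edges whenever $Z>D_j^3$. Over all nodes and scales, the expected number of edges marked here is at most $2L^3n/D_1\le n$.

*Part (d):* Fix $j$, write $D=D_j$, and consider only pairs of scale at most $j$. For $2\le w\le D^{-80}n$, an *obstruction of order $w$* is a tree on $w$ nodes together with $m=\lceil w/4\rceil$ further edges on the same nodes.

The edge probabilities at any node sum to at most $LD$. By Cayley's formula, the expected number of trees on $w$ nodes is therefore at most
$$\frac{w^{w-2}}{w!}\,n(LD)^{w-1}\le n(eLD)^w\le nD^{3w/2}.$$
A set of $w$ nodes has density at most $Lw/n$ in every layer. By Lemma 3.1(a), the probabilities of the pairs inside it sum to at most
$$L^2D\,3^N(Lw/n)^{6/5}\le L^3D\,(w/n)^{1/5}\,w\le L^3D^{-15}w.$$
So, given that a particular tree is present, the expected number of ways to choose the $m$ further edges is at most
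$$\frac{(L^3D^{-15}w)^m}{m!}\le(4eL^3D^{-15})^m\le D^{-14m}\le D^{-7w/2}.$$
The expected number of obstructions of order $w$ is thus at most $nD^{-2w}$, and each has at most $2w$ edges. Mark all edges of all obstructions, for every $j$. The expected number of edges marked here is at most
$$n\sum_{j=1}^J\sum_{w\ge2}2wD_j^{-2w}\le nJ/D_1\le n.$$

In total, at most $3n$ edges are marked in expectation, so at most $6n$ are marked with probability at least $1/2$. Choose an outcome in which this event and the event from Part (a) both occur, and delete the marked edges. Properties (a)–(c) now hold.

To verify (d), consider the edges of scale at most $j$ inside $W$. A component with $w\ge2$ nodes has a spanning tree and contains no obstruction. It therefore has at most $(w-1)+(\lceil w/4\rceil-1)\le5w/4$ edges. Summing over the components gives (d). ■

For the rest of this section, $G$ is a graph given by Lemma 3.2.

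LEMMA 3.3. *The graph $G$ has chromatic number $L$ and maximum degree at most $d^\Lambda$. Every independent set has fewer than $2n/L$ nodes, and every $(L-1)$-clustering violates at least $n$ edges.*

**Proof:** The layers form a proper $L$-coloring. In an $(L-1)$-clustering, each layer has a cluster containing at least a $1/L$ fraction of it. Some cluster plays this role for two layers, and by Lemma 3.2(a) it contains at least $n$ edges.

By the same property, an independent set contains at least a $1/L$ fraction of at most one layer. Its size is therefore less than $2\cdot3^N=2n/L$. Finally, by Lemma 3.2(c) and (3), every degree is at most $JD_J^3\le D_J^4\le d^\Lambda$. ■

### 3.3 Coloring Sparse Subgraphs

The next lemma shows that few edges at each scale can be satisfied with three colors, however many scales there are. Its proof selects one relevant scale, in the spirit of the arguments in [17, 11].

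LEMMA 3.4. *Suppose a subgraph of $G$ has at most $D_j^{-81}n$ edges of scale $j$, for every $j$. Then it is 2-inductive, and hence 3-colorable.*

**Proof:** Otherwise it contains a subgraph of minimum degree at least 3. Let this subgraph have $m>0$ edges and node set $W$, so that $|W|\le2m/3$. Let $j$ be the largest scale that accounts for at least $m/(10J)$ of these edges. By (2),
$$|W|\le m\le10JD_j^{-81}n\le D_j^{-80}n.$$
By Lemma 3.2(d), at most $5|W|/4\le5m/6$ of the edges have scale at most $j$. By the choice of $j$, at most $m/10$ have a larger scale. Since $5/6+1/10<1$, this is a contradiction. ■

Let $H$ be any set of at most $dn$ edges of $G$. For $i\in[N]$, let $Y_j(i)$ count the edges of $H$ that have scale $j$ and whose strings agree in coordinate $i$. By Lemma 3.2(b),
$$\frac1N\sum_{i=1}^N\sum_{j=1}^J\frac{Y_j(i)}{2\eta_j}\le|H|\le dn.$$
We may therefore fix a single coordinate $i$ such that
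$$Y_j(i)\le2\eta_jdn\quad\text{for all } j.\tag{4}$$

We use this coordinate to make three definitions.

- Let $\varphi(a,x)=x_i$, and let $M$ be the set of edges of $H$ whose ends have the same value of $\varphi$.
- The *level* $\ell(v)$ of a node $v$ is the largest scale of an edge of $M$ at $v$, or 0 if there is no such edge.
- An edge of $G$ is *low* if its scale is smaller than the level of at least one of its ends.

LEMMA 3.5. *There is a map $\psi$ from the nodes of $G$ to three colors that gives different colors to the ends of every low edge.*

**Proof:** No edge of scale $J$ is low. For $j<J$, inequality (4) shows that the number of nodes of level greater than $j$ is at most
$$\sum_{j'>j}4\eta_{j'}dn\le8d\,\eta_{j+1}n=8dD_j^{-85}n\le D_j^{-84}n.$$
By Lemma 3.2(c), at most $D_j^{-81}n$ edges of scale $j$ are low. Apply Lemma 3.4. ■

### 3.4 Graphs Without Sparse Certificates

It remains to choose the scales $\sigma(a,b)$. The first choice gives our main result.

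THEOREM 3.2. *Let $L\ge2$ be an integer, let $d\ge4$, and put $\Lambda=(44200\ln L)^{L-1}$. For every integer $N\ge d^\Lambda$ there is a graph $G$ on $n=L3^N$ nodes, with maximum degree at most $d^\Lambda$, such that:*

*(a) $\chi(G)=L$, and every independent set has fewer than $2n/L$ nodes;*

*(b) every subgraph with at most $dn$ edges is 6-colorable. In particular, this holds for every $q$-inductive subgraph with $q\le d$.*

**Proof:** Use the construction with $J=L-1$ and $\sigma(a,b)=\min\{a,b\}$. Lemma 3.3 gives (a) and the degree bound.

For (b), let $H$ have at most $dn$ edges, and take $\varphi$, $M$, $\ell$ and $\psi$ from Section 3.3. From each edge of $M$ select the end in the lower-numbered layer, and let $U$ be the set of selected nodes. Since $U$ meets every edge of $M$, the map $\varphi$ properly colors all edges of $H$ that avoid $U$.

A node of $U$ in layer $b$ was selected from an edge of $M$ of scale $b$, so its level is at least $b$. Now consider an edge with both ends in $U$, in layers $a<b$. Its scale is $a$, and one of its ends has level at least $b$. It is therefore low, and $\psi$ colors it properly.

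Color $U$ by $\psi$ and the remaining nodes by $\varphi$, using two disjoint sets of three colors. This is a proper 6-coloring of $H$. ■

The second choice uses exponentially fewer scales.

THEOREM 3.3. *For all integers $r\ge2$ and $J\ge1$ and every $d\ge4$, there is a $(9r,d)$-consistent graph with chromatic number $r^J$ and maximum degree at most $d^{\Lambda}$, where $\Lambda=(44200J\ln r)^J$.*

**Proof:** Take $L=r^J$ and identify the layers with the strings in $[r]^J$. Let $\sigma(a,b)$ be the first position in which $a$ and $b$ differ. Lemma 3.3 gives the chromatic number and the degree bound.

Given $H$ with at most $dn$ edges, assign to the node $v=(a,x)$ the color
$$\big(\varphi(v),\ \psi(v),\ a_{\ell(v)}\big),$$
where the third entry is 1 if $\ell(v)=0$. This uses at most $9r$ colors.

The first entry separates the ends of every edge of $H\setminus M$. Consider an edge of $M$ of scale $j$. Both ends have level at least $j$. If one has a larger level, the edge is low and the second entry separates its ends. Otherwise both have level $j$, and the third entry separates them, because their layers differ in position $j$. ■

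## 4. EASY INSTANCES OF THE CERTIFICATION PROBLEM

The graphs of Section 3 have very large degrees. We now show that this is necessary: a sparse certificate exists as soon as the chromatic number exceeds a suitable power of $\log\Delta$.

### 4.1 A Partition Lemma

The proof of the following lemma applies the graph containers of Kleitman and Winston [12] to a random set of nodes. Blais and Seth [4] used this technique to test $k$-colorability of dense graphs.

LEMMA 4.1. *For every $k\ge2$ there is a $d_0=d_0(k)\ge4$ with the following property. Let $G$ be a $(k,1)$-consistent graph on $n$ nodes with maximum degree $\Delta\ge d_0$. Then its nodes can be partitioned into sets $V_0,V_1,\dots,V_k$ such that $|V_0|\le\Delta^{-1/4}n$ and each of $V_1,\dots,V_k$ induces a graph of maximum degree at most $\Delta^{4/5}$.*

**Proof:** Put $\tau=\Delta^{4/5}$ and $p=\Delta^{-1/2}$. For a set $T$ of nodes, let $A(T)$ be the set of nodes with no neighbor in $T$. Let $K(T)$ be the set of nodes of $A(T)$ with at most $\tau$ neighbors in $A(T)$. Then $K(T)$ induces a graph of maximum degree at most $\tau$.

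Every independent set $I$ has a subset $T$ with $|T|\le n/\tau$ and $I\subseteq K(T)$. To find it, start with $T=\emptyset$, and keep adding a node of $I$ that has more than $\tau$ neighbors in $A(T)$ until none remains. The inclusion $I\subseteq A(T)$ always holds, and each step removes more than $\tau$ nodes from $A(T)$.

Call a tuple $(T_1,\dots,T_k)$ *small* if its sets are pairwise disjoint and each has at most $n/\tau$ nodes. It suffices to find a small tuple for which at most $\Delta^{-1/4}n$ nodes lie outside $K(T_1)\cup\dots\cup K(T_k)$. Suppose there is none.

Form a random set $S$ by taking each node independently with probability $p$. It spans at most $n\Delta p^2/2=n/2$ edges in expectation. With probability at least $1/2$ it spans at most $n$ edges and is therefore $k$-colorable. In that case, applying the procedure above to its color classes gives a small tuple with
$$T_1\cup\dots\cup T_k\ \subseteq\ S\ \subseteq\ K(T_1)\cup\dots\cup K(T_k).\tag{5}$$

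For a fixed small tuple, (5) requires $S$ to contain $\sum_a|T_a|$ specified nodes and to avoid more than $\Delta^{-1/4}n$ specified nodes. Its probability is at most $p^{\sum_a|T_a|}\exp(-\Delta^{-3/4}n)$. Since $1\le p\tau\le\Delta$,
$$\sum_{|T|\le n/\tau}p^{|T|}\le(p\tau)^{n/\tau}\sum_T\tau^{-|T|}=(p\tau)^{n/\tau}(1+1/\tau)^n\le\exp\big((1+\ln\Delta)\,n/\tau\big).$$
So the probability that some small tuple satisfies (5) is at most
$$\exp\Big(n\big[k(1+\ln\Delta)\Delta^{-4/5}-\Delta^{-3/4}\big]\Big).$$
Choose $d_0\ge4$ so that $k(1+\ln\Delta)\le\Delta^{1/20}/2$ for all $\Delta\ge d_0$. As $n>\Delta$, the probability is then at most $\exp(-\Delta^{1/4}/2)<1/2$. This is a contradiction. ■

### 4.2 A Sufficient Condition

Every part of this partition is easier than the original graph. In $V_1,\dots,V_k$ the degree has dropped. In $V_0$ the same edge budget is shared among fewer nodes.

THEOREM 4.1. *Let $k\ge2$ and $s\ge0$ be integers and let $d\ge d_0(k)$. A $(k,d)$-consistent graph with maximum degree at most $d^{(5/4)^s}$ has chromatic number at most $k(k+1)^s$.*

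**Proof:** We use induction on $s$, for all $d\ge d_0$ simultaneously. Let $\Delta$ be the maximum degree. If $\Delta\le d$, the whole graph has at most $dn$ edges and is $k$-colorable. This includes the case $s=0$.

Otherwise apply Lemma 4.1. Each of $V_1,\dots,V_k$ induces a $(k,d)$-consistent graph with maximum degree at most $\Delta^{4/5}\le d^{(5/4)^{s-1}}$.

For $V_0$, put $d'=d^{5/4}$. Since $\Delta>d$, we have $d'|V_0|\le dn$. So $V_0$ induces a $(k,d')$-consistent graph, and its maximum degree is at most $\Delta\le(d')^{(5/4)^{s-1}}$.

By induction, each of the $k+1$ parts can be colored with $k(k+1)^{s-1}$ colors. Use disjoint sets of colors for the parts. ■

Taking $d=\max\{d_0,n^{(4/5)^s}\}$ removes the condition on the degree.

COROLLARY 4.1. *For $k\ge2$ and $s\ge0$, every $n$-node graph with chromatic number greater than $k(k+1)^s$ has a $k$-certificate with at most $\max\{d_0(k)\,n,\ n^{1+(4/5)^s}\}$ edges.* ■

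With $s=\lceil\log_{5/4}t\rceil$ and $t\ge2$, this is the bound of $t^{O(\log k)}$ stated in the introduction.

## 5. PUTTING IT ALL TOGETHER: CERTIFICATES AND CRITIQUES

We first return to Problem 2.1.

THEOREM 5.1. *(a) For all $k\ge6$ and $d>0$, $F_k(d,\Delta)\to\infty$ as $\Delta\to\infty$.*

*(b) Fix $k\ge18$, let $d\ge d_0(k)$, and put $z=\ln\Delta/\ln d$. As $z\to\infty$, uniformly in $d$,*
$$(1-o(1))\,\ln\lfloor k/9\rfloor\cdot\frac{\ln z}{\ln\ln z}\ \le\ \ln F_k(d,\Delta)\ \le\ (4.5+o(1))\,\ln(k+1)\cdot\ln z.$$
*In particular, if $d$ is also fixed, then $F_k(d,\Delta)=\exp((\ln\ln\Delta)^{1-o(1)})$.*

**Proof:** Part (a) follows from Theorem 3.2, applied with $\max\{d,4\}$ in place of $d$.

For the lower bound in (b), put $r=\lfloor k/9\rfloor$ and let $J$ be the largest integer with $(44200J\ln r)^J\le z$. Then $J=(1+o(1))\ln z/\ln\ln z$, and Theorem 3.3 gives $F_k(d,\Delta)\ge r^J$. For the upper bound, apply Theorem 4.1 with $s=\lceil\log_{5/4}z\rceil$, and note that $1/\ln(5/4)<4.5$. ■

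We now turn to Problem 2.2. The step from certificates to queries is a standard adversary argument in exact learning [10]. What Theorem 3.2 adds is a graph that defeats any fixed number of extra clusters.

THEOREM 5.2. *For all fixed $c\ge k\ge6$ there is a $\delta>0$ such that the following hold for all sufficiently large $n$.*

*(a) Some $n$-node graph has chromatic number greater than $c$, and all of its $k$-certificates have more than $n(\ln n)^\delta$ edges.*

*(b) $Q(n,k,c)\ge n(\ln n)^\delta$.*

**Proof:**

*Part (a):* Apply Theorem 3.2 with $L=c+1$, $N=\lfloor\log_3(n/L)\rfloor$ and $d=N^{1/\Lambda}$. Here $\Lambda$ depends only on $c$, so $d\ge4$ for large $n$. The resulting graph has between $n/3$ and $n$ nodes. Add isolated nodes to obtain a graph $G$ with exactly $n$ nodes.

Put $\delta=1/(2\Lambda)$ and $m=\lceil n(\ln n)^\delta\rceil$. For large $n$ we have $m\le dn/3$. Thus every set of at most $m$ edges of $G$ is 6-colorable.

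*Part (b):* Since $\chi(G)>c$, every display puts both ends of some edge of $G$ in one cluster. Run the system for $m$ rounds, and answer each display with such an edge as a CL constraint. The answers form a 6-colorable graph. Let $\Pi^*$ be the clustering given by one of its proper 6-colorings. Each answer is satisfied by $\Pi^*$ and violated by the corresponding display, so no display equals $\Pi^*$. Hence this is a legal run for the target $\Pi^*$, and it has $m$ critiques. ■

For comparison, extra clusters do bring the exponent close to one. The proof is the familiar halving argument with sampled hypotheses (see [2, 5]).

PROPOSITION 5.1. *For all integers $n,k\ge2$ and $t\ge1$, $Q(n,k,k^t)\le n^{1+2/t}\ln k+n$.*

**Proof:** Let $\mathcal V$ be the set of labelings of the points by $[k]$ that satisfy all critiques so far. Call a pair of points *unlikely* if less than an $n^{-2/t}$ fraction of $\mathcal V$ gives them equal labels. Draw $t$ members of $\mathcal V$ independently and uniformly. The expected number of unlikely pairs that have equal labels in all $t$ is less than 1. So for some choice of $t$ members, their common refinement keeps no unlikely pair together. Display this refinement, which has at most $k^t$ clusters.

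A CL critique removes at least an $n^{-2/t}$ fraction of $\mathcal V$. Since $\mathcal V$ starts with $k^n$ members and never becomes empty, there are at most $n^{1+2/t}\ln k$ such critiques. The display satisfies all earlier ML constraints, so each ML critique merges two different must-linked groups. There are at most $n-1$ of these. ■

## 6. CONCLUSION AND FUTURE WORK

Restricting feedback to sparse constraint sets can hide almost all of the difficulty of a user's requirements. The requirements may need arbitrarily many clusters while any $dn$ of them can be met with six. Raising the allowed inductiveness to a larger constant does not prevent this, and no fixed number of extra displayed clusters gives a deterministic system a linear worst case bound on critiques when $k\ge6$. On the other hand, once $d$ is large enough, the hidden number of clusters is at most polylogarithmic in the maximum degree. These are worst case statements: our graphs are far larger than practical data sets, and the user in Theorem 5.2 is adversarial.

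Three questions remain open. The first is whether linear-size certificates exist for $k=3$, $4$ or $5$ when the chromatic number is large. The second is the exact growth rate in Theorem 5.1(b), where the bounds differ by a factor of order $\ln\ln z$. The third is the correct dependence on $n$. For fixed $k\ge6$ and large fixed $c$, both the certificate size and the number of critiques lie between $n(\ln n)^{\delta}$ and $n^{1+\varepsilon}$, where $\delta,\varepsilon>0$ depend on $k$ and $c$, and $\varepsilon\to0$ as $c$ grows. We do not know whether $n$ times a polylogarithmic factor is enough for either.
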